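# Escaping the Information Cost Trilemmas on Gaussian Signals: $d$ Attributes Require $2^d$ States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloedel and Zhong (2025) establish two trilemmas for information costs that are robust to sequential learning. On the domain of all bounded experiments, no such nonzero cost is prior invariant with constant marginal cost. Under regularity conditions, a uniformly posterior separable cost arises from prior-invariant prices only if there are two states. We determine how far these limits recede when prior invariance, constant marginal cost and separability of the optimized cost are required only on Gaussian signals about $d$ attributes of a finite state. For costs that are finite and positive on these signals (strongly positive, for the second trilemma), each trilemma can be escaped exactly when the state space satisfies one geometric condition. This condition requires at least $2^d$ states, and only affine images of $\{0,1\}^d$ attain the bound. With $n\le 2^d$ states, sequential learning reduces any cost that is linear in precision, at the worst signal and prior, to a fraction $O\big(\ln n/(d\ln(ed/\ln n))\big)$ of its face value. This order is attained.

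## 1 Introduction

A price list for information is a credible reduced form only if the decision-maker (DM) cannot beat it by learning in stages. Bloedel and Zhong (2025), henceforth BZ, formalize this as *sequential learning-proofness* (SLP). They find that it conflicts with prices that ignore the DM's beliefs. By their *information cost trilemma*, no nonzero SLP cost is Prior Invariant and has constant marginal cost (CMC). Their *modeler's trilemma* concerns *sequentially prior invariant* (SPI) costs, which come from optimizing against Prior Invariant prices. If such a cost is smooth, Strongly Positive and uniformly posterior separable (UPS), then there are exactly two states.

Both results impose their requirements on all bounded experiments. Applications often need less. In a common specification, the state is a vector of $d$ attributes, the DM observes linear combinations of them with Gaussian noise, and she pays in proportion to precision. This cost is Prior Invariant and has CMC. With one attribute, it is the diffusion technology of Morris and Strack (2019). With $n$ states and $d=n-1$ attributes, the DM can sample any function of the state. This paper asks where, between these extremes, the trilemmas begin to bind. The answer is at $d>\log_2 n$.

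**One Condition for Two Trilemmas.** Call a finite set $\Theta\subset\mathbb R^d$ *isotropic* if a single positive definite matrix can be written, at every state $\theta$, as a nonnegative combination of the matrices $(\theta'-\theta)(\theta'-\theta)^\top$. Under finiteness and positivity assumptions, each trilemma can be escaped on Gaussian signals if and only if $\Theta$ is isotropic (Theorem 1). Every cost that does so is, on those signals, both linear in precision and a Total Information cost. We assume no smoothness, and the underlying prices may cover arbitrary non-Gaussian experiments.

**An Exponential Lower Bound.** Our main result is that an isotropic set has at least $2^d$ points (Theorem 2). Every size from $2^d$ upward occurs. At exactly $2^d$, the state space is an affine image of $\{0,1\}^d$, and the cost of a Gaussian signal is a sum of Wald costs over the edges of the cube. The two-state exception found by BZ is thus the first member of a family with one member in each dimension.

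**Below the Threshold.** With far fewer than $2^d$ states, pricing by precision is not even approximately SLP. We determine, within absolute constants, the largest fraction of such a cost that can survive optimization at all Gaussian signals and full-support priors (Theorem 3). If the number of states is bounded by a fixed polynomial in $d$, this fraction is $O(1/d)$.

**Roadmap.** Section 2 sets out the model. Section 3 derives the isotropy condition, and Section 4 counts the states that it requires. Section 5 discusses the scope of the results. Proofs are in the Appendix.

### 1.1 Related Literature

We use the framework of BZ, whose Theorems 5 and 6 are the closest results. Gaussian signals have unbounded likelihood ratios, so our theorems do not formally contain theirs. They do give the same threshold under full flexibility, since $n\ge2^{n-1}$ forces $n=2$. Denti, Marinacci and Rustichini (2022) also study the conflict between UPS and prior-independent prices. Morris and Strack (2019) treat a scalar diffusion, which corresponds to $d=1$, where every state space is isotropic. Total Information is due to BZ and to Pomatto, Strack and Tamuz (2023), who introduced CMC. Versions of linear pricing of precision appear in Van Nieuwerburgh and Veldkamp (2010) and Liang, Mu and Syrgkanis (2022).

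Li and Liu (2026) compute the large-scale cost of exactly reproducing an experiment by sampling one fixed source. Our Proposition 1 is the analog for a menu of Gaussian sources, where the source is adapted to the likely state as in Chernoff (1959). We use it as a tool. We prove it directly, with a three-stage test in the style of Lorden (1983), because BZ's strategies allow only finitely many continuations.

At a single state, isotropy says that the directions to the other states form a scalable frame after a change of coordinates (Kutyniok, Okoudjou, Philipp and Tuley, 2013). We bound the resulting normal cone by the inequality of Brascamp and Lieb (1976), following the method of Ball (1989). Barthe (1998) studies its equality cases; we derive the one we need directly. Theorem 3 also uses the sum-and-difference rotation familiar from work on Gaussian correlation (Schechtman, Schlumprecht and Zinn, 1998) and the greedy selection of Dvoretzky and Rogers (1950).

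## 2 Model

### 2.1 Primitives

The state space $\Theta\subset\mathbb R^d$ is finite and affinely spans $\mathbb R^d$, where $d\ge1$. The coordinates of a state are its *attributes*. We write $\Delta^\circ$ for the set of full-support beliefs and $Q[y]:=y^\top Qy$. The symbol $\preceq$ denotes the positive semidefinite order.

An *experiment* $\sigma=(\sigma_\theta)_{\theta\in\Theta}$ and a prior $p$ induce a distribution of the posterior $q$. A *cost function* $C$ assigns a value in $[0,\infty]$ to each such distribution, and assigns zero to degenerate ones. We write this value as $C(\sigma,p)$. A cost function is:

- *Prior Invariant* if $C(\sigma,p)=C(\sigma,p')$ whenever $p$ and $p'$ have the same support;
- *Strongly Positive* if $C\ge m\operatorname{Var}$ for some $m>0$, where $\operatorname{Var}(\sigma,p):=\mathbb E\|q-p\|^2$.

### 2.2 Sequential Learning and Indirect Cost

A *two-step strategy* first runs an experiment $\sigma^1$. After each of finitely many designated signals $i$, it runs a further experiment $\tau^i$. After any other signal, it stops. Let $q_i$ be the posterior after signal $i$, and define
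$$\Psi(C)(\sigma,p):=\inf\Big\{C(\sigma^1,p)+\sum_i\Pr(i)\,C(\tau^i,q_i)\Big\}.\tag{1}$$
The infimum runs over two-step strategies that Blackwell dominate $\sigma$ on the support of $p$. This is BZ's two-step map, written in terms of experiments.

The *indirect cost* of $C$ is $\Phi(C):=\lim_k\Psi^k(C)$. A cost $C$ is *SLP* if $\Psi(C)=C$. It is *SPI* if $C=\Phi(C')$ for some Prior Invariant $C'$. We take one result from BZ (their Theorem 1 and Corollary 1).

**Fact 1.** *A cost is SLP if and only if it is Blackwell monotone and no two-step strategy costs less than the experiment it generates. Moreover, $\Phi(C)$ is the largest SLP cost below $C$.*

Given coefficients $\gamma_{\theta\theta'}\ge0$, the *Total Information* cost is
$$C^\gamma(\sigma,p):=\sum_{\theta,\theta'}p(\theta)\gamma_{\theta\theta'}D_{\rm KL}(\sigma_\theta\,|\,\sigma_{\theta'})=\mathbb E H^\gamma(q)-H^\gamma(p),$$
where $H^\gamma(q):=\sum_{\theta,\theta'}\gamma_{\theta\theta'}\,q(\theta)\ln\frac{q(\theta)}{q(\theta')}$. We use this formula when $q\in\Delta^\circ$ almost surely, and give infinite cost to all other nondegenerate distributions. Since $H^\gamma$ is convex, Jensen's inequality and telescoping show that $C^\gamma$ is SLP. The same argument applies to $\operatorname{Var}$.

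### 2.3 Gaussian Signals

For a precision matrix $Q\succeq0$, the *Gaussian signal* $N_Q$ reveals $Q^{1/2}\theta+Z$, where $Z$ is standard normal in $\mathbb R^d$. For instance, $Q=uu^\top$ is a noisy observation of the index $u\cdot\theta$. The product $N_Q\otimes N_{Q'}$ is Blackwell equivalent to $N_{Q+Q'}$. The KL divergence between states $\theta$ and $\theta'$ is $\frac12Q[\theta'-\theta]$.

**Definition 1.** *On Gaussian signals*, a cost $C$ is:

- *finite* if $C(N_Q,p)<\infty$, and *positive* if $C(N_Q,p)>0$ when $Q\ne0$;
- *Prior Invariant* if $C(N_Q,p)$ does not depend on $p$;
- *CMC* if $C(N_{Q+Q'},p)=C(N_Q,p)+C(N_{Q'},p)$;
- *UPS* if there is a convex $H:\Delta^\circ\to\mathbb R$ such that $C(N_Q,p)=\mathbb EH(q)-H(p)$.

Each condition is imposed for all $Q,Q'\succeq0$ and $p\in\Delta^\circ$.

For $\kappa\succ0$, the *precision cost* is
$$C_\kappa(N_Q,p):=\tfrac12\operatorname{tr}(\kappa Q)\qquad(p\in\Delta^\circ),$$
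with infinite cost on all other nondegenerate distributions. It is well defined because the KL divergences determine $Q$ when $\Theta$ is affinely spanning. It is Prior Invariant.

### 2.4 Illustrative Examples: A Square and a Triangle

In both examples, $d=2$ and $\kappa=I$.

**Example 1 (Square).** Let $\Theta=\{0,1\}^2$. Set $\gamma_{\theta\theta'}=1$ for adjacent corners and $\gamma_{\theta\theta'}=0$ otherwise. Then $C^\gamma(N_Q,p)=\frac12(Q_{11}+Q_{22})$. An SLP cost therefore matches the precision cost on Gaussian signals. By Fact 1, no strategy obtains a Gaussian signal at a discount.

**Example 2 (Triangle).** Delete the corner $(1,1)$, and consider the target $N_{TI}$, whose price is $T$. Suppose that a short pilot experiment points to the state $(1,0)$. The DM can then sample the single index $u=(1,1-\sqrt2)$. This gathers evidence for $(1,0)$ against each rival as fast as the target does, at cost $\frac12\|u\|^2T=(2-\sqrt2)T$. The state $(0,1)$ is symmetric. Proposition 1 shows that this saving is compatible with reproducing the target exactly. At the uniform prior and for large $T$, the DM pays less than 73% of the price.

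## 3 The Indirect Cost of Precision

The examples differ in the directions along which a state must be distinguished from its rivals. Define
$$\mathcal M_\theta:=\Big\{\sum_{\theta'\ne\theta}\gamma_{\theta\theta'}(\theta'-\theta)(\theta'-\theta)^\top:\ \gamma_{\theta\theta'}\ge0\Big\}.$$

**Definition 2 (Isotropy).** For $\kappa\succ0$, the set $\Theta$ is *$\kappa$-isotropic* if $\kappa\in\mathcal M_\theta$ for every $\theta\in\Theta$. It is *isotropic* if this holds for some $\kappa\succ0$.

The least cost of matching the evidence that $N_Q$ provides in state $\theta$ is
$$\begin{aligned}v_\theta(Q)&:=\min\big\{\tfrac12\operatorname{tr}(\kappa Q'):Q'\succeq0,\ Q'[\theta'-\theta]\ge Q[\theta'-\theta]\text{ for all }\theta'\big\}\\&\ =\max\big\{\tfrac12\operatorname{tr}(MQ):M\in\mathcal M_\theta,\ M\preceq\kappa\big\}.\end{aligned}\tag{2}$$
The equality is semidefinite programming duality. Both programs are strictly feasible, in the variables $Q'$ and $\gamma$ respectively.

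**Proposition 1.** *For all $\kappa\succ0$, $Q\succeq0$ and $p\in\Delta^\circ$,*
$$\Phi(C_\kappa)(N_Q,p)\ \ge\ \sum_\theta p(\theta)v_\theta(Q)\ =\ \lim_{T\to\infty}\frac{\Phi(C_\kappa)(N_{TQ},p)}{T}.$$

*Proof.* See Appendix A.2. ∎

If $\kappa\notin\mathcal M_\theta$, then (2) gives $v_\theta(Q)<\frac12\operatorname{tr}(\kappa Q)$ for every $Q\succ0$. So one non-isotropic state creates a discount, at large scale, on every full-rank signal and at every full-support prior.

**Theorem 1.** *The following are equivalent:*

1. *Some SLP cost is finite, positive, Prior Invariant and CMC on Gaussian signals.*
2. *Some Strongly Positive SPI cost is finite and UPS on Gaussian signals.*
3. *$\Theta$ is isotropic.*

*On Gaussian signals, any cost as in 1 or 2 agrees with a Total Information cost, and with $C_\kappa$ for some $\kappa$ such that $\Theta$ is $\kappa$-isotropic. Conversely, for any such $\kappa$, the cost $\Phi(C_\kappa)$ satisfies both 1 and 2.*

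*Proof.* See Appendix A.3. ∎

The main step concerns statement 2, which does not assume that the cost of a Gaussian signal is independent of the prior. Strong Positivity implies that a cheap strategy rarely moves beliefs far. After truncation, such a strategy costs about the same at every prior. Repeating it reproduces a Gaussian signal by the central limit theorem. UPS then forces that signal's cost to be the same at all priors.

## 4 The Number of States

### 4.1 An Exponential Lower Bound

At each state, isotropy imposes only $d(d+1)/2$ linear equations on $|\Theta|-1$ nonnegative weights. One might therefore expect polynomially many states to suffice. They do not.

**Theorem 2.** *An isotropic set of $n$ states in $\mathbb R^d$ exists if and only if $n\ge2^d$. Moreover:*

1. *The convex hull of an isotropic set has at least $2^d$ vertices.*
2. *If $|\Theta|=2^d$, then $\Theta$ is $\kappa$-isotropic if and only if, in suitable affine coordinates, $\Theta=\{0,1\}^d$ and $\kappa$ is diagonal.*

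*Proof.* See Appendix A.4. ∎

The proof draws a random linear index and asks which state maximizes it. An isotropic state has rivals in so many directions that it wins with probability at most $2^{-d}$. Some state must win.

Theorems 1 and 2 also identify the costs at the threshold. Let $\theta^{(i)}$ denote $\theta\in\{0,1\}^d$ with attribute $i$ flipped. Any cost that escapes either trilemma with $2^d$ states is given on Gaussian signals by
$$\sum_\theta p(\theta)\sum_{i=1}^d\kappa_{ii}\,D_{\rm KL}(\sigma_\theta\,|\,\sigma_{\theta^{(i)}}).$$
For $d=1$, this is the Wald cost in BZ's Theorem 6.

### 4.2 Below the Threshold

The fraction of a precision cost that always survives optimization is
$$\rho(\Theta,\kappa):=\inf_{Q\ne0,\ p\in\Delta^\circ}\frac{\Phi(C_\kappa)(N_Q,p)}{C_\kappa(N_Q,p)}.$$
By Fact 1, this is also the largest $r$ for which some SLP cost lies between $rC_\kappa$ and $C_\kappa$ on Gaussian signals. Let $\rho^*(n,d)$ be its supremum over all $\kappa\succ0$ and all state spaces in $\mathbb R^d$ with at most $n$ states. Let $\alpha(\theta)$ be the probability that $\theta$ maximizes $\theta\cdot\kappa^{-1/2}Z$ over $\Theta$.

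**Theorem 3.**

1. *For every $\Theta$, $\kappa\succ0$ and $p\in\Delta^\circ$,*
$$\lim_{T\to\infty}\frac{\Phi(C_\kappa)(N_{T\kappa^{-1}},p)}{C_\kappa(N_{T\kappa^{-1}},p)}\le\sum_\theta p(\theta)\min\Big\{1,\ \frac1d\log_2\frac1{\alpha(\theta)}\Big\}.$$
*In particular, $\rho(\Theta,\kappa)\le(\log_2|\Theta|)/d$.*
2. *For $d+1\le n\le2^d$,*
$$\frac1{30}\cdot\frac{\ln n}{d\,\ln(ed/\ln n)}\ \le\ \rho^*(n,d)\ \le\ 56\cdot\frac{\ln n}{d\,\ln(ed/\ln n)}.$$

*Proof.* See Appendix A.5. ∎

Part 1 has a coding interpretation. Suppose that $\kappa=I$, every state is a vertex, and the prior is $\alpha$. At large scale, the DM reproduces a measurement of all $d$ attributes while paying for at most as many attributes as the prior has bits of entropy. If the isometries of $\Theta$ act transitively on it, then $\alpha$ is uniform. The discount therefore need not rely on extreme priors.

The lower bound in part 2 comes from products of regular simplices. These run from a single simplex, with $d+1$ states, to the cube.

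## 5 Extensions and Discussion

### 5.1 Beyond the Full Gaussian Menu

The exponential bound depends on signals that mix attributes. Suppose that only diagonal $Q$ are sold, at price $\frac12\operatorname{tr}Q$. Let $\Theta$ consist of $d$ linearly independent vectors in $\{-1,1\}^d$ and their negatives. Total Information with $\gamma_{\theta,-\theta}=1/4$, and all other coefficients zero, matches these prices. So $2d$ states suffice to rule out any discount.

A little mixing restores the bound. Suppose that $C_\kappa$ is restricted to a convex cone of precision matrices with nonempty interior, such as the cone generated by single attributes and pairwise sums. If $\Theta$ is not $\kappa$-isotropic, every interior $Q$ is still discounted at large scale. To see this, replace $Q_\theta$ in Appendix A.2 by $(1-\lambda)Q+\lambda Q_\theta$ for a small fixed $\lambda>0$, and obtain $G_t$ by garbling $N_{ctQ}$ for a constant $c$.

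### 5.2 Beyond Gaussian Signals

On an isotropic state space, telescoping shows that the expected outlay on any finite adaptive sequence of Gaussian signals equals the Total Information of its outcome. For other targets, Total Information is a lower bound on the indirect cost, and we do not claim equality. We also leave open which non-Gaussian menus escape the trilemmas.

## A Appendix

**Notation.** For an SLP cost $C$, let $\overline C(\sigma):=\sup_{p\in\Delta^\circ}C(\sigma,p)$. This envelope, also used by BZ, is Blackwell monotone. Backward induction using Fact 1 gives the following bound.

$(\star)$ *Suppose that a strategy with finitely many rounds dominates $\sigma$ and runs experiments only at full-support beliefs. Suppose also that every experiment that is followed by another has finitely many signals. Then $C(\sigma,p)$ is at most the expected sum of $\overline C$ over the experiments that are run.*

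Randomization is an uninformative experiment and is free. An experiment is *simple* if it has finitely many signals, each with positive probability in every state. Simple experiments preserve full support. A finite-signal garbling of a Gaussian signal is simple once null signals are deleted.

Let $G_t$ be the garbling of $N_{tI}$ that reports the state nearest to $\theta+Z/\sqrt t$. If $\omega$ is the least distance between states, then $G_t$ errs with probability at most $|\Theta|e^{-t\omega^2/8}$. Finally, $\eta\cdot\sigma$ runs $\sigma$ with probability $\eta$ and otherwise reveals nothing.

### A.1 Two Simulation Lemmas

The first lemma turns an approximate simulation into an exact one.

**Lemma A.1.** *Let $\delta\in(0,1/2)$. Suppose that experiments $\tau$ and $\nu$ satisfy $\tau_{\theta'}\le e^L\tau_\theta$ and $\nu_\theta\le(1+\delta)\tau_\theta$ for all $\theta,\theta'$. Let $t:=8\omega^{-2}(L+\ln(4|\Theta|/\delta))$. Then $\tau$ is a garbling of the experiment that runs $\nu$ with probability $1-2\delta$ and $G_t$ otherwise.*

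*Proof.* Put $\xi_\theta:=(\tau_\theta-(1-2\delta)\nu_\theta)/(2\delta)$. These are probability measures with $\tau_\theta/2\le\xi_\theta\le\tau_\theta/(2\delta)$. Hence $\xi_{\theta'}\le(e^L/\delta)\xi_\theta$. It suffices to garble $G_t$ into $\xi$.

View $G_t$ as a stochastic matrix $G$. Its error probabilities are at most $\epsilon:=\delta e^{-L}/4$. In the maximum row-sum norm, $\|I-G\|\le2\epsilon$, so $\|G^{-1}-I\|\le4\epsilon$. The measures $\mu_\theta:=\sum_{\theta'}(G^{-1})_{\theta\theta'}\xi_{\theta'}$ have total mass one, and
$$\mu_\theta\ge(1-4\epsilon e^L/\delta)\xi_\theta=0.$$
Drawing from $\mu_\theta$ after the report $\theta$ produces $G\mu=\xi$. ∎

The second lemma shows that Gaussian tails are cheap. Let $D_R:=[-R,R]^d$. Let $N_Q^R$ be the experiment whose law in each state is that of $N_Q$ conditioned on $D_R$.

**Lemma A.2.** *Fix $Q\succeq0$ and $\eta\in(0,1)$. For all large $R$, the signal $N_Q$ is a garbling of $N_Q^R\otimes(\eta\cdot N_{2Q})$.*

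*Proof.* Let $z$ range over the finite set $Q^{1/2}\Theta$. Let $\varphi$ and $\varphi_2$ be the centered normal densities with covariances $I$ and $2I$.

We first find a bounded $h\ge0$, supported in a ball of some radius $b$, such that
$$\int h(w)e^{w\cdot z}\,dw=e^{\|z\|^2/2}\quad\text{for every }z.\tag{3}$$
The functions $w\mapsto e^{w\cdot z}$ are linearly independent on the unit ball. So there are bounded functions $f_z$, supported there, with $\int f_z(w)e^{w\cdot z'}dw=\mathbf 1\{z=z'\}$. The function
$$h:=\varphi\,\mathbf 1_{\{\|w\|\le b\}}+\sum_z f_z\int_{\|w\|>b}\varphi(w)e^{w\cdot z}\,dw$$
satisfies (3), and is nonnegative for large $b$.

After rescaling, $N_{2Q}$ has a signal $s'$ with density $\varphi_2(s')e^{s'\cdot z-\|z\|^2}$. Define
$$\psi(s\mid s'):=\mathbf 1\{s\notin D_R\}\,\frac{\varphi(s)h(s'-s)}{\eta\,\varphi_2(s')}.$$
Take $R\ge2b$. The integral of $\psi$ over $s$ vanishes if $\|s'\|<R-b$. Otherwise it is at most a constant times $\exp(\|s'\|^2/4-(\|s'\|-b)^2/2)$. So for large $R$ it is at most one for every $s'$.

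When $N_{2Q}$ is run, output $s$ according to the subprobability density $\psi(\cdot\mid s')$. By (3), this output has unconditional density $\mathbf 1\{s\notin D_R\}\varphi(s-z)$. In all remaining cases, output the signal of $N^R_Q$. The result has density $\varphi(s-z)$. ∎

### A.2 Proof of Proposition 1

Write $C:=\Phi(C_\kappa)$.

**Lower bound.** For each $\theta$, take a maximizer $M_\theta$ in (2), with coefficients $\gamma_{\theta\theta'}$. For all $Q'\succeq0$ and $p'\in\Delta^\circ$,
$$C^\gamma(N_{Q'},p')=\sum_\theta p'(\theta)\,\tfrac12\operatorname{tr}(M_\theta Q')\le\tfrac12\operatorname{tr}(\kappa Q').\tag{4}$$
Thus $C^\gamma\le C_\kappa$, and Fact 1 gives $C^\gamma\le C$. It follows that $C(N_{TQ},p)\ge T\sum_\theta p(\theta)v_\theta(Q)$ for all $T>0$.

**Upper bound.** By monotonicity, we may take $T$ to be an integer. Since $v_\theta(Q+\epsilon I)\le v_\theta(Q)+\frac\epsilon2\operatorname{tr}\kappa$, we may also take $Q\succ0$.

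Fix $\epsilon\in(0,1)$. Let $Q_\theta$ be a minimizer in (2) plus $\epsilon I$. As $R\to\infty$, the KL divergences of $N_Q^R$ converge to those of $N_Q$. So we can fix $R$ such that Lemma A.2 holds with $\eta=\epsilon$, together with numbers $\beta_{\theta\theta'}$ such that
$$0<D_{\rm KL}\big((N^R_Q)_\theta\,|\,(N^R_Q)_{\theta'}\big)<\beta_{\theta\theta'}<\tfrac12Q_\theta[\theta'-\theta]\qquad(\theta\ne\theta').$$

*Step 1: Guess the state.* Use the following three simple experiments.

1. Run $G_{\sqrt T}$ to obtain a candidate $\theta$.
2. Run $N_{TQ_\theta}$, recording only whether the log-likelihood ratio of $\theta$ against every $\theta'\ne\theta$ is at least $T\beta_{\theta\theta'}$. If it is, guess $\theta$.
3. Otherwise, run $G_{bT}$ and guess its report. Here $b$ is a constant large enough that $G_{bT}$ errs with probability at most $e^{-T\max\beta}$.

Markov's inequality for the likelihood ratio gives
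$$\Pr\nolimits_{\theta'}(\text{guess }\theta)\le2e^{-T\beta_{\theta\theta'}}\qquad(\theta\ne\theta').\tag{5}$$
With probability tending to one, the candidate is correct and is accepted. The expected sum of $\overline C$ over these experiments is therefore at most
$$T\sum_\theta p(\theta)\,\tfrac12\operatorname{tr}(\kappa Q_\theta)+o(T).$$

*Step 2: Simulate the truncated signals.* Let $\tau:=(N_Q^R)^{\otimes T}$, and define
$$A_\theta:=\Big\{1<\frac{d\tau_\theta}{d\tau_{\theta'}}\le\tfrac12e^{T\beta_{\theta\theta'}}\text{ for all }\theta'\ne\theta\Big\}.$$
These sets are disjoint, and $\tau_\theta(A_\theta)\to1$ by the law of large numbers. Let $\nu$ be the garbling of the guess that draws from $\tau_\theta(\cdot\mid A_\theta)$ after the guess $\theta$. By (5), on $A_\theta$ we have $\nu_{\theta'}\le\tau_{\theta'}/\tau_\theta(A_\theta)$ for $\theta'\ne\theta$. The same bound is immediate for $\theta'=\theta$.

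Fix $\delta\in(0,1/2)$. For large $T$, Lemma A.1 applies with $L$ proportional to $T$. It produces $\tau$ exactly, at an additional cost of at most $c\delta T+o(T)$. The constant $c$ does not depend on $\delta$ or $T$.

*Step 3: Restore the tails.* Finally, run $(\epsilon\cdot N_{2Q})^{\otimes T}$. This amounts to drawing $B\sim\operatorname{Bin}(T,\epsilon)$ and running $N_{2BQ}$, which costs at most $\epsilon T\operatorname{tr}(\kappa Q)$ in expectation. By Lemma A.2, the whole strategy dominates $N_Q^{\otimes T}$, which is equivalent to $N_{TQ}$. Hence $(\star)$ gives
$$\limsup_{T\to\infty}\frac{C(N_{TQ},p)}T\le\sum_\theta p(\theta)v_\theta(Q)+\frac\epsilon2\operatorname{tr}\kappa+c\delta+\epsilon\operatorname{tr}(\kappa Q).$$
Let $\delta\to0$, and then $\epsilon\to0$. ∎

### A.3 Proof of Theorem 1

We begin with three lemmas for statement 2.

**Lemma A.3.** *If $C$ is SPI, then $C(\sigma,\cdot)$ is concave on $\Delta^\circ$. Consequently,*
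$$C(\sigma,p')\ge\min_\theta\frac{p'(\theta)}{p(\theta)}\;C(\sigma,p)\qquad(p,p'\in\Delta^\circ).\tag{6}$$

*Proof.* Let $C=\Phi(C')$ with $C'$ Prior Invariant. We show by induction that $\Psi^k(C')(\sigma,\cdot)$ is concave on each set of priors with a common support. For $k=0$, it is constant there.

On such a set, neither the feasible strategies in (1) nor the supports of the $q_i$ depend on the prior. Each term $\Pr(i)\Psi^k(C')(\tau^i,q_i)$ is the degree-one homogeneous extension of a concave function, evaluated at $(p(\theta)\sigma^1_\theta(i))_\theta$. It is therefore concave in $p$. Sums, infima and decreasing limits preserve concavity.

For (6), write $p'=\lambda p+(1-\lambda)p''$ with $p''\in\Delta^\circ$, use $C\ge0$, and let $\lambda$ increase to the stated minimum. ∎

The next lemma plays the role of BZ's local prior invariance, without requiring a quadratic approximation.

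**Lemma A.4.** *Let $C$ be SPI and Strongly Positive. Fix $p\in\Delta^\circ$ and $\delta\in(0,1)$. There is a constant $B$ with the following property. If $\sigma$ has finitely many signals and $C(\sigma,p)<a$, then some experiment $\tilde\sigma$ with the same signals satisfies*
$$\overline C(\tilde\sigma)\le(1+\delta)a\qquad\text{and}\qquad\max_\theta\|\tilde\sigma_\theta-\sigma_\theta\|_{\rm TV}\le Ba.$$

*Proof.* Write $C=\Phi(C')\ge m\operatorname{Var}$, with $C'$ Prior Invariant. A *plan* is a finite tree in which each nonterminal node $v$ carries a finite-signal experiment $\sigma^v$. A node is *interior* if it is reached with positive probability in every state. The *charge* of the plan at $p$ is $\sum_v\Pr_p(v)\overline C(\sigma^v)$, where the sum runs over interior nonterminal nodes.

*Step 1: Find a plan.* We prove the following claim by induction on $k$, for all full-support priors $p$. If $\sigma$ is a finite-signal garbling of $\sigma'$ and $\Psi^k(C')(\sigma',p)<a$, then some plan dominates $\sigma$ and has charge below $a$.

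For $k=0$, run $\sigma$ itself. This works because $\overline C(\sigma)\le\overline C(\sigma')\le C'(\sigma',p)$.

For the inductive step, take a two-step strategy that dominates $\sigma'$ and costs less than $a$ under $\Psi^k(C')$. Fix a garbling of its outcome into $\sigma$, and call the output the *message*. Garble the first experiment so that it reports $i$ at each designated signal $i$, and reports the message otherwise. Garble each $\tau^i$ so that it reports the message. All of these garblings have finitely many signals.

Apply the inductive hypothesis to the first garbling. At the leaves of the resulting plan, use free randomization to generate that garbling's signal. After a report $i$ with $q_i\in\Delta^\circ$, attach the plan that the hypothesis gives for the garbling of $\tau^i$ at $q_i$. The copies of a node $w$ of this plan have total probability $\Pr_p(i)\Pr_{q_i}(w)$, and a copy is interior only if $w$ is. After a report $i$ with $q_i\notin\Delta^\circ$, run the garbling of $\tau^i$ directly; these nodes are not interior. With small enough slack in each of the finitely many uses of the hypothesis, the total charge is below $a$. This proves the claim.

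Since $\Psi^k(C')\to C$, the experiment $\sigma$ in the lemma is dominated by a plan with charge below $a$.

*Step 2: Truncate it.* Let $r:=\delta\min_\theta p(\theta)$. Abort the plan at the first nonterminal node whose posterior $q_v$ under $p$ satisfies $\|q_v-p\|\ge r$. Let $\tilde\sigma$ output a fixed signal after an abort, and the message otherwise.

Every node at which an experiment is still run is interior, and satisfies
$$\Pr\nolimits_\theta(v)=\Pr\nolimits_p(v)\,\frac{q_v(\theta)}{p(\theta)}\le(1+\delta)\Pr\nolimits_p(v).$$
Applying $(\star)$ at any full-support prior gives $\overline C(\tilde\sigma)\le(1+\delta)a$. Summing over the same nodes and using orthogonality of martingale increments,
$$r^2\Pr\nolimits_p(\text{abort})\le\sum_v\Pr\nolimits_p(v)\operatorname{Var}(\sigma^v,q_v)\le a/m.$$
So we may take $B=1/(mr^2\min_\theta p(\theta))$. ∎

**Lemma A.5.** *Let $C$ be SLP, with $\overline C(N_{tI})\le b(1+t)$ for some $b$ and all $t\ge0$. Suppose that simple experiments $\tau^k$, with signals in $\mathbb R^d$, converge weakly to $N_Q$ in each state. Then $\overline C(N_Q)\le\liminf_k\overline C(\tau^k)$.*

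*Proof.* Fix $\eta\in(0,1)$, take $R$ large, and put $\delta:=R^{-2}$. Let $g_\theta$ be the density of $N_Q$ in state $\theta$. Partition $D_R$ into finitely many cubes, on each of which every $g_\theta$ varies by a factor of at most $1+\delta/4$.

Garble $\tau^k$ into $\nu^k$ as follows. Replace a signal in one of these cubes by a uniform draw from that cube. Replace a signal outside $D_R$ by a uniform draw from $[0,1]^d$. As $k\to\infty$, the density of $\nu^k_\theta$ converges uniformly on $D_R$ to a function bounded by
$$(1+\delta/4)g_\theta+\epsilon_R\mathbf 1_{[0,1]^d}.$$
Here $\epsilon_R=o(R^{-2})$ bounds the Gaussian mass outside $D_R$. Thus, for large $R$ and then large $k$, we have $\nu^k_\theta\le(1+\delta)(N_Q^R)_\theta$.

The log-likelihood ratios of $N_Q^R$ are $O(R)$, so Lemma A.1 applies with $t=O(R)$. Together with Lemma A.2 and $(\star)$, it gives
$$\overline C(N_Q)\le\overline C(\tau^k)+2R^{-2}b(1+t)+\eta\,\overline C(N_{2Q}).$$
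The last term is finite by monotonicity. Take the lower limit in $k$, then let $R\to\infty$, and then let $\eta\to0$. ∎

*Proof of Theorem 1.*

**(2 ⇒ 1).** Let $C$ be as in statement 2. It is SLP by Fact 1, and positive on Gaussian signals by Strong Positivity. We show that it is also Prior Invariant and CMC on them.

Let $q_s$ be the posterior from observing $Y_r=rQ^{1/2}\theta+W_r$ up to time $s$, where $W$ is a standard Brownian motion. Its paths are continuous and stay in $\Delta^\circ$. Telescoping the UPS formula gives, for each integer $k\ge1$,
$$C(N_Q,p)=\mathbb E\int_0^1k\,C\big(N_{Q/k},\,q_{\lfloor ks\rfloor/k}\big)\,ds.\tag{7}$$
By (6), $\overline C(N_I)<\infty$. By (7), $\overline C(N_{kI})\le k\,\overline C(N_I)$. So the growth assumption of Lemma A.5 holds.

We claim that
$$\overline C(N_Q)\le\liminf_{k\to\infty}k\,C(N_{Q/k},p)\qquad\text{for every }p\in\Delta^\circ.\tag{8}$$
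Suppose that the right side is below a finite number $a$, and fix $\delta\in(0,1)$. Choose a step function $f$ with finitely many steps such that $\mathbb Ef(Z_1)=0$ and $\mathbb Ef(Z_1)^2=1$. By quantizing $Z_1$ finely, we can make $\lambda:=\mathbb E[Z_1f(Z_1)]$ arbitrarily close to one.

Let $\sigma^k$ apply $f$ to each coordinate of $N_{Q/k}$. In state $\theta$, its signal has mean $\lambda Q^{1/2}\theta/\sqrt k+O(1/k)$, and its covariance tends to $I$. The probability of each of its signals stays bounded away from zero.

Along a subsequence, $C(\sigma^k,p)<a/k$. Lemma A.4 gives experiments $\tilde\sigma^k$, within $O(1/k)$ of $\sigma^k$, with $\overline C(\tilde\sigma^k)\le(1+\delta)a/k$. These have the same mean and covariance asymptotics, and are simple for large $k$.

Let $\tau^k$ report the sum of $k$ independent draws from $\tilde\sigma^k$, divided by $\sqrt k$. By $(\star)$, $\overline C(\tau^k)\le(1+\delta)a$. By the central limit theorem for bounded triangular arrays, $\tau^k$ converges weakly to $N_{\lambda^2Q}$ in each state. A diagonal sequence with $\lambda\to1$ converges to $N_Q$. Lemma A.5 now gives $\overline C(N_Q)\le(1+\delta)a$, which proves (8).

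By (6), inequality (8) remains true if $p$ is replaced by any sequence $p_k\to p$. Fatou's lemma in (7) then gives $C(N_Q,p)\ge\overline C(N_Q)$. Hence $C(N_Q,p)$ does not depend on $p$. Telescoping the UPS formula over $N_Q$ followed by $N_{Q'}$ now yields CMC.

**(1 ⇒ 3).** The function $Q\mapsto C(N_Q,p)$ is additive and nonnegative. It is therefore monotone along rays, and hence positively homogeneous. It extends to a linear functional $\frac12\operatorname{tr}(\kappa Q)$. The matrix $\kappa$ does not depend on $p$, and positivity gives $\kappa\succ0$.

Thus $C\le C_\kappa$, and Fact 1 gives $C\le\Phi(C_\kappa)\le C_\kappa$. These are equalities on Gaussian signals. By Proposition 1, $v_\theta(I)=\frac12\operatorname{tr}\kappa$ for every $\theta$. A maximizer $M\preceq\kappa$ in (2) then has the same trace as $\kappa$, and so equals $\kappa$. Hence $\Theta$ is $\kappa$-isotropic. Taking $M_\theta=\kappa$ in (4) shows that $C$ agrees with a Total Information cost on Gaussian signals.

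**(3 ⇒ 2).** Let $\Theta$ be $\kappa$-isotropic, with coefficients $\gamma$. Then $C^\gamma\le\Phi(C_\kappa)\le C_\kappa$, with equalities on Gaussian signals. So the SPI cost $\Phi(C_\kappa)$ is finite and UPS on them.

By Pinsker's inequality, $\operatorname{Var}$ is at most twice the mutual information. Mutual information is at most the largest pairwise KL divergence. Therefore
$$\operatorname{Var}(N_Q,p)\le\max_{\theta,\theta'}Q[\theta'-\theta]\le\operatorname{tr}(\kappa Q)\max_{\theta,\theta'}\kappa^{-1}[\theta'-\theta].$$
Thus $m\operatorname{Var}\le C_\kappa$ for some $m>0$. Since $m\operatorname{Var}$ is SLP, Fact 1 shows that $\Phi(C_\kappa)$ is Strongly Positive. ∎

### A.4 Proof of Theorem 2

The substitutions $\theta\mapsto\kappa^{-1/2}\theta$ and $Q\mapsto\kappa^{1/2}Q\kappa^{1/2}$ reduce every statement to the case $\kappa=I$. We assume this for the rest of the Appendix. Let
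$$K_\theta:=\{z:z\cdot(\theta'-\theta)\le0\text{ for all }\theta'\in\Theta\}.$$
Then $\alpha(\theta)=\Pr(Z\in K_\theta)$. These numbers sum to one, and are positive exactly at the vertices of $\operatorname{conv}\Theta$.

We use the geometric Brascamp–Lieb inequality (Ball, 1989). Suppose that unit vectors $u_j$ and weights $c_j>0$ satisfy $\sum_jc_ju_ju_j^\top=I$. Then $\int\prod_jf_j(u_j\cdot x)^{c_j}dx\le\prod_j(\int f_j)^{c_j}$ for all integrable $f_j\ge0$. Multiplying each $f_j$ by the standard normal density gives
$$\mathbb E\prod_jf_j(u_j\cdot Z)^{c_j}\le\prod_j\big(\mathbb Ef_j(Z_1)\big)^{c_j}.\tag{9}$$

**Lemma A.6.** *If $M\in\mathcal M_\theta$ and $M\preceq I$, then $\alpha(\theta)\le2^{-\operatorname{tr}M}$.*

*Proof.* Write $M=\sum_jc_ju_ju_j^\top$, where $c_j>0$ and the $u_j$ are distinct unit vectors pointing from $\theta$ to other states. Then $\sum_jc_j=\operatorname{tr}M$. Complete this sum to a decomposition of $I$ using the spectral decomposition of $I-M$. In (9), take $f_j=\mathbf 1_{(-\infty,0]}$ for the original vectors and $f_j=1$ for the added ones. The left side is at least $\alpha(\theta)$, and the right side is $2^{-\operatorname{tr}M}$. ∎

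*Proof of Theorem 2.*

**Lower bound.** If $\Theta$ is $I$-isotropic, Lemma A.6 gives $\alpha(\theta)\le2^{-d}$ for every $\theta$. So there are at least $2^d$ vertices.

**Existence.** The cube $\{-1,1\}^d$ is $I$-isotropic, using its edges. Add any number of points $te_1$ with $t\in(0,1)$. For each such point, let $X$ be a random vertex with independent coordinates. Take $X_2,\dots,X_d$ unbiased, and bias $X_1$ so that $\mathbb E(X_1-t)^2=1$. This is possible because $(1-t)^2<1<(1+t)^2$. Then $\mathbb E(X-te_1)(X-te_1)^\top=I$, so the enlarged set is isotropic.

**Equality.** The cube $\{0,1\}^d$ is $\kappa$-isotropic for every diagonal $\kappa\succ0$, again using its edges. Conversely, let $\Theta$ be $I$-isotropic with $2^d$ points. Then $\alpha(\theta)=2^{-d}$ for every $\theta$.

Fix $\theta$, and write $I=\sum_jc_ju_ju_j^\top$ as in Lemma A.6. The cone $K':=\{z:u_j\cdot z\le0\text{ for all }j\}$ contains $K_\theta$. By (9), it too has Gaussian measure $2^{-d}$.

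Fix $j$ and $t>0$. In (9), replace $f_j$ by $\mathbf 1_{(-\infty,0]}+\epsilon\mathbf 1_{(-\infty,-t]}$, where $|\epsilon|<1$. This gives
$$2^{-d}+\big((1+\epsilon)^{c_j}-1\big)\Pr(Z\in K',\ u_j\cdot Z\le-t)\le2^{-d}\big(1+2\epsilon\Pr(Z_1\le-t)\big)^{c_j}.$$
Equality holds at $\epsilon=0$, so the derivatives agree there. Hence
$$\Pr(Z\in K'\mid u_j\cdot Z\le-t)=2^{1-d}\qquad\text{for all }t>0.$$
If $u_i\cdot u_j<0$ for some $i$, this probability would vanish as $t\to\infty$. So all the inner products are nonnegative.

The matrix $(\sqrt{c_ic_j}\,u_i\cdot u_j)_{ij}$ is thus an orthogonal projection with nonnegative entries. By Perron–Frobenius, the eigenvalue one is simple in each of its irreducible blocks, so each block has rank one. Since the $u_j$ are distinct, each block has size one. Thus the $u_j$ form an orthonormal basis, and $K'$ is an orthant. Its closed subset $K_\theta$ has the same measure, so $K_\theta=K'$.

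The normal cones at adjacent vertices share a facet, and so are orthants of the same basis. The graph of a polytope is connected, so one basis serves all vertices. Every facet normal of $\operatorname{conv}\Theta$ is then parallel to a basis vector. Hence $\Theta$ is the vertex set of a rectangular box. Rescaling its edges gives $\{0,1\}^d$ with a diagonal $\kappa$. ∎

### A.5 Proof of Theorem 3

Proposition 1 and (2) show that $\rho(\Theta,I)$ is the minimum over $\theta$ of $\min_Q\max_M\operatorname{tr}(MQ)$, where $Q\succeq0$ has trace one and $M$ is feasible in (2). The minimax theorem then gives
$$\rho(\Theta,I)=\min_\theta\,\max\{r:\ rI\preceq M\preceq I\text{ for some }M\in\mathcal M_\theta\}.\tag{10}$$
The sharp order requires a refinement of Lemma A.6.

**Lemma A.7.** *Let $\ell\ge\ln2$ and $\alpha(\theta)\ge e^{-\ell}$. If $M\in\mathcal M_\theta$ and $rI\preceq M\preceq I$ with $r>0$, then $r\ln(d/(9\ell))\le28\ell/d$.*

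*Proof.* Write $M=\sum_jc_ju_ju_j^\top$ as before.

*Step 1: Symmetrize.* Let $Z'$ be an independent copy of $Z$. Then $S:=(Z+Z')/\sqrt2$ and $V:=(Z-Z')/\sqrt2$ are independent standard normal vectors. If $Z,Z'\in K_\theta$, then $|u_j\cdot V|\le|u_j\cdot S|$ for all $j$. So the latter event has probability at least $e^{-2\ell}$.

The eigenvalues $\lambda_i$ of $M$ lie in $[0,1]$, where $1-\lambda/2\ge2^{-\lambda}$. By Lemma A.6,
$$\mathbb Ee^{M[S]/4}=\prod_i(1-\lambda_i/2)^{-1/2}\le2^{\operatorname{tr}M/2}\le e^{\ell/2}.$$
Hence $\Pr(M[S]>14\ell)\le e^{-3\ell}$. Since $e^{-2\ell}-e^{-3\ell}\ge e^{-3\ell}$, there is a vector $s$ such that
$$M[s]\le14\ell\qquad\text{and}\qquad\Pr\big(|u_j\cdot V|\le|u_j\cdot s|\text{ for all }j\big)\ge e^{-3\ell}.\tag{11}$$

*Step 2: Select directions.* Put $a:=\sqrt{28\ell/(rd)}$. We choose $\lceil d/2\rceil$ of the $u_j$ in turn. At each stage, let $J$ be the projection onto the orthogonal complement of those already chosen. Its rank is at least $d/2$, so
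$$a^2\sum_jc_j\|Ju_j\|^2=a^2\operatorname{tr}(JM)\ge14\ell\ge\sum_jc_j(u_j\cdot s)^2.$$
Hence some $j$ has $Ju_j\ne0$ and $|u_j\cdot s|\le a\|Ju_j\|$. Choose it.

Conditional on the inner products of $V$ with the earlier choices, $u_j\cdot V$ is normal with standard deviation $\|Ju_j\|$. Its constraint in (11) therefore holds with conditional probability at most $\Pr(|Z_1|\le a)$. Using $(a+x)^2/2\le a^2+x^2$, we have $\Pr(|Z_1|>a)\ge e^{-a^2}/\sqrt2$. It follows that
$$e^{-3\ell}\le\exp\Big(-\frac{d\,e^{-a^2}}{2\sqrt2}\Big).$$
Since $6\sqrt2<9$, this gives $a^2\ge\ln(d/(9\ell))$. ∎

*Proof of Theorem 3.*

**Part 1.** By (2) and Lemma A.6, $2v_\theta(I)\le\min\{d,\log_2(1/\alpha(\theta))\}$. Since $C_I(N_{TI},p)=Td/2$, Proposition 1 gives the displayed bound. Some state has $\alpha(\theta)\ge1/|\Theta|$. Letting $p$ concentrate on it gives the bound on $\rho$.

**Part 2, upper bound.** Put $\ell:=\ln n$ and $\Lambda:=\ln(ed/\ell)\ge1$. If $\Lambda\le7$, then part 1 gives
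$$\rho\le\frac{\ell}{d\ln2}\le\frac{11\ell}{d\Lambda}.$$
If $\Lambda>7$, then $\ln(d/(9\ell))=\Lambda-1-\ln9\ge\Lambda/2$. Applying (10) and Lemma A.7 at a state with $\alpha(\theta)\ge1/n$ gives $\rho\le56\ell/(d\Lambda)$.

**Part 2, lower bound.** Consider a regular simplex in $\mathbb R^m$ with edge length $\sqrt2$. The edges $y_j$ at any vertex have Gram matrix $I+\mathbf 1\mathbf 1^\top$, whose eigenvalues lie in $[1,m+1]$. Thus $M:=\frac1{m+1}\sum_jy_jy_j^\top$ satisfies $\frac1{m+1}I\preceq M\preceq I$.

For $1\le k\le d$, let $\Theta_k$ be the product of the vertex sets of $k$ such simplices, whose dimensions sum to $d$ and are as equal as possible. Each factor has at most $3d/k$ vertices. Using block-diagonal matrices in (10),
$$\rho(\Theta_k,I)\ge\frac k{3d},\qquad|\Theta_k|\le(3d/k)^k,\qquad|\Theta_1|=d+1.$$
Let $k_0:=\ell/(5\Lambda)\le d$ and $k:=\max\{1,\lfloor k_0\rfloor\}\ge k_0/2$. If $k=1$, then $|\Theta_k|\le n$ by assumption. Otherwise, since $x\ln(3d/x)$ is increasing on $(0,d]$,
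$$\ln|\Theta_k|\le k_0\ln(3d/k_0)=k_0(\ln15+\ln\Lambda+\Lambda-1)\le5\Lambda k_0=\ell.$$
In both cases $|\Theta_k|\le n$. Hence $\rho^*(n,d)\ge k_0/(6d)=\ell/(30d\Lambda)$. ∎
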